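\documentclass{amsart}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\lto}{\multimap}
\newcommand{\sn}{{\sim}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\biat}{\mathsf{E}}
\newcommand{\bel}{\mathsf{B}}
\newcommand{\ob}{\mathsf{O}}
\newcommand{\per}{\mathsf{P}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\XCL}{\mathsf{XCL}}
\newcommand{\XILLs}{\mathsf{XILLs}}
\newcommand{\aXILLs}{\mathsf{aXILLs}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Consistency of majoritarian attitudes]{A short proof of the consistency of majoritarian attitudes in linear logic with strong negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an odd number of individuals hold classically consistent and complete judgments about actions, beliefs, or obligations. Porello showed that the majority outcome is consistent and complete once it is translated into the additive fragment of a modal linear logic with strong negation. We prove consistency by exhibiting one two-valued valuation, the same for all agendas and profiles, that verifies the outcome and falsifies $\bot$. The proof also covers the full logics, with one misprinted axiom corrected, and their fusion. As these logics are paraconsistent, the underivability of $\bot$ is a weak guarantee. A second, independent argument adds up vote margins. It shows that no additive formula follows from the outcome together with its negation in the additive fragment, even when \emph{modus ponens} is added.
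\end{abstract}

\maketitle

\section{Introduction}

A group that fixes its beliefs, actions, and obligations by majority vote may contradict itself although none of its members does \cite{KS93,LP02}. Whether the outcome counts as contradictory depends, however, on the logic used to assess it. Porello \cite{P18} keeps the majority rule, lets the individuals reason classically, and assesses the group in modal extensions of intuitionistic linear logic with strong negation. His central possibility result states that the outcome is then consistent and complete with respect to the additive fragment \cite[Theorems 2 and 8]{P18}.\footnote{References to \cite{P18} follow the numbering of the arXiv version.} The result for additive linear logic without modalities goes back to \cite{P13}, and further substructural logics are treated in \cite{P17}.

The consistency proof in \cite{P18} has four steps. Minimally inconsistent additive sets are taken to have at most two elements, by an observation credited to \cite{HG03}. This bound is extended to the modal systems. Two conflicting formulas are then traced to an individual who belongs to both majorities, as in the theory of the median property \cite{NP07}. Lastly, their refutation is relabelled and turned into a classical refutation of that individual's judgments.

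We replace all four steps by one valuation. Consistency is defined in \cite{P18} as the underivability of $\bot$, and strong negation allows a formula and its negation to be true together. So we make every atom true together with its negation. This property passes to every translated agenda formula, while $\bot$ stays false. The argument applies directly to the full logics and to their fusion, for which the result is only sketched in \cite{P18}.

The proof also shows that consistency in this sense owes nothing to the majority rule. One may well want the theorem to say more, namely that the group is never committed both to a formula and to its negation. We prove this too, for additive formulas and in a system that contains the additive fragment and \emph{modus ponens}. The reason is that the vote margin of a conclusion is at least the sum of the margins of its premises. Neither proof depends on the other, on a bound for inconsistent sets, or on cut elimination.

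The tools are old. The propositional clauses of our valuation are those of the four-valued logic of Belnap \cite{B77} with the connectives of Arieli and Avron \cite{AA96}; they are a degenerate case of the semantics of strong negation in \cite{W93}. Making every atom both true and false is a familiar device in paraconsistent logics such as Priest's \cite{Pr79}. The arithmetic reading of the connectives in the second proof is that of Abelian logic \cite{MS89,C89}. Summing pointwise inequalities over individuals underlies the cancellation conditions of \cite{KPS59} and the recent coherence condition for majorities of Moss and Pedersen \cite{MP26}. Our contribution is the application of these tools to Porello's theorem.

Section 2 recalls the doctrinal paradox. Sections 3 and 4 give the definitions of the aggregation model and of the logics. Section 5 proves the possibility result, and Section 6 proves its version for negation. Section 7 contains some closing remarks.

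\section{The doctrinal paradox}

Three judges vote on two premises $p$ and $q$ and on a conclusion $r$. All of them accept the doctrine $p\wedge q\to r$.

\begin{center}
\begin{tabular}{cccccc}
 & $p$ & $q$ & $p\wedge q$ & $p\wedge q\to r$ & $r$\\
\hline
1 & yes & yes & yes & yes & yes\\
2 & yes & no & no & yes & no\\
3 & no & yes & no & yes & no\\
\hline
majority & yes & yes & no & yes & no
\end{tabular}
\end{center}

\noindent
The court accepts $p$, $q$, and $\neg(p\wedge q)$, which are classically inconsistent. Linear logic \cite{G87} has two conjunctions, the multiplicative $\otimes$ and the additive $\with$. In Porello's analysis, the court rejects $p\with q$, whereas its acceptance of $p$ and of $q$ commits it only to $p\otimes q$.

\section{A model of Judgment Aggregation}

Let $N=\{1,\dots,n\}$ be the set of individuals, with $n$ odd. The modalities are $\biat$ for action, $\bel$ for belief, and $\ob,\per$ for obligation and permission. The letter $\mathsf X$ stands for a choice among these three groups. We also allow all three at once, which gives the fusion, or none, which gives the propositional case. Individuals reason in the classical modal logic $\XCL$, specified in the next section.

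An \emph{issue} is a formula built from atoms by $\neg,\wedge,\vee$ and unlabelled modalities, with $\to$ as an abbreviation. An \emph{agenda} $\Phi$ is a finite set of issues that contains the complement $\bar\theta$ of each of its members $\theta$. We write $\theta^C$ for the result of labelling every modality of $\theta$ by the coalition $C$, and $\theta^i$ if $C=\{i\}$.

A \emph{profile} $\J=(J_1,\dots,J_n)$ consists of $\XCL$-consistent sets $J_i\subseteq\{\theta^i\mid\theta\in\Phi\}$, each containing $\theta^i$ or $\bar\theta^i$ for every $\theta\in\Phi$. Put $N_\theta=\{i\mid\theta^i\in J_i\}$. The majority rule, called $M_C$ in \cite{P18}, returns
\[
M(\J)=\{\theta^C\mid\theta\in\Phi,\ C\subseteq N_\theta,\ |C|>n/2\}.
\]
The \emph{additive translation} $(\cdot)'$ replaces $\neg,\wedge,\vee$ by $\sn,\with,\oplus$. The outcome $M(\J)'$ is \emph{complete} if it settles every issue: for each $\theta\in\Phi$, it contains $(\theta^C)'$ or $(\bar\theta^C)'$ for some $C$.\footnote{One cannot ask this of every winning $C$, since the members of $C$ may disagree. The examples in \cite{P18} retain only the label $C=N_\theta$. Our proofs hold under that convention too.}

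\section{Background on the logics}

Formulas of $\XILLs$ are built from atoms and the constants $\one,\top,\bot$ by $\sn,\with,\oplus,\otimes,\lto$ and the chosen modalities, labelled by coalitions. A formula is \emph{additive} if none of $\one,\otimes,\lto$ occurs in it. Table \ref{tab:ax} lists the axioms, numbered as in \cite{P18}. There, $\phi\equiv\psi$ stands for the two axioms $\phi\lto\psi$ and $\psi\lto\phi$, and $\sqcup$ is disjoint union.\footnote{The arXiv version of \cite{P18} prints the consequent of axiom 21 as $\sn\phi\otimes\psi$. We use $\phi\otimes\sn\psi$, in agreement with axiom 22 and with the semantics in its Appendix A. With the misprint, the full system derives $\bot$ from its theorem $\one\otimes\sn\bot$. The axiom does not belong to the additive fragment.}

\begin{table}[ht]
\small
\begin{tabular}{rl@{\quad}rl}
1 & $\phi\lto\top$ & 16, 17 & $\phi\equiv\sn\sn\phi$\\
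2 & $\bot\lto\phi$ & 18 & $\sn\one\lto\phi$\\
3 & $\phi\lto\phi$ & 19 & $\sn\top\lto\phi$\\
4 & $(\phi\lto\psi)\lto((\psi\lto\chi)\lto(\phi\lto\chi))$ & 20 & $\phi\lto\sn\bot$\\
5 & $(\phi\lto(\psi\lto\chi))\lto(\psi\lto(\phi\lto\chi))$ & 21, 22 & $\sn(\phi\lto\psi)\equiv\phi\otimes\sn\psi$\\
6 & $\phi\lto(\psi\lto\phi\otimes\psi)$ & 23, 24 & $\sn(\phi\with\psi)\equiv\sn\phi\oplus\sn\psi$\\
7 & $(\phi\lto(\psi\lto\chi))\lto(\phi\otimes\psi\lto\chi)$ & 25, 26 & $\sn(\phi\oplus\psi)\equiv\sn\phi\with\sn\psi$\\
8, 9 & $\one$,\quad $\one\lto(\phi\lto\phi)$ & 27, 28 & $\sn(\phi\otimes\psi)\equiv\sn\phi\otimes\sn\psi$\\
10, 11 & $\phi\with\psi\lto\phi$,\quad $\phi\with\psi\lto\psi$\\
12 & $(\phi\lto\psi)\with(\phi\lto\chi)\lto(\phi\lto\psi\with\chi)$\\
13, 14 & $\phi\lto\phi\oplus\psi$,\quad $\psi\lto\phi\oplus\psi$\\
15 & $(\phi\lto\chi)\with(\psi\lto\chi)\lto(\phi\oplus\psi\lto\chi)$
\end{tabular}

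\medskip
\begin{tabular}{rl@{\quad}rl}
E1 & $\biat_C\phi\lto\phi$ & B4 & $\bel_C\phi\lto\bel_C\bel_C\phi$\\
B1 & $\sn\bel_C\bot$ & B5 & $\bel_C(\phi\with\psi)\lto\bel_C\phi$\\
O1 & $\sn\ob_C\bot$ & O4 & $\sn\ob_C\phi\lto\per_C\sn\phi$\\
E2, B2, O2 & $\Box_C\phi\with\Box_C\psi\lto\Box_C(\phi\with\psi)$ & O5 & $\sn\per_C\phi\lto\ob_C\sn\phi$\\
E3, B3, O3 & $\Box_C\phi\otimes\Box_D\psi\lto\Box_{C\sqcup D}(\phi\otimes\psi)$ & O6 & $\ob_C\phi\lto\per_C\phi$
\end{tabular}

\medskip
\caption{Axioms of $\XILLs$, where $\Box$ is $\biat$, $\bel$, or $\ob$}\label{tab:ax}
\end{table}

\begin{definition}[Deduction in $\XILLs$]
Sequents $\Gamma\vdash\phi$, with $\Gamma$ a finite multiset, are derived from the sequents $\phi\vdash\phi$, and $\vdash\psi$ for axioms $\psi$, by modus ponens, the $\with$-rule, and two modal rules, in which $\Box\in\{\biat,\bel,\ob\}$:
\begin{gather*}
\frac{\Gamma\vdash\phi\qquad\Delta\vdash\phi\lto\psi}{\Gamma,\Delta\vdash\psi}
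\qquad\qquad
\frac{\Gamma\vdash\phi\qquad\Gamma\vdash\psi}{\Gamma\vdash\phi\with\psi}\\[4pt]
\frac{\vdash\phi\lto\psi\qquad\vdash\psi\lto\phi}{\vdash\Box_C\phi\lto\Box_C\psi}\ (\mathrm{re})
\qquad\qquad
\frac{\vdash\phi}{\vdash\sn\biat_C\phi}\ (\sn\mathrm{nec})
\end{gather*}
\end{definition}

The \emph{additive fragment} $\aXILLs$ omits \emph{modus ponens} and the multiplicative axioms, among them 18, E3, B3, and O3; its schematic letters range over additive formulas. The logic $\XCL$ is classical propositional logic together with the modal axioms and rules, read with classical connectives.

A formula $\phi$ is a \emph{consequence} of a set $S$ if $\Gamma\vdash\phi$ for some finite multiset $\Gamma$ of members of $S$. The set $S$ is \emph{consistent} if $\bot$ is not a consequence of it. This implies the condition $S\nvdash\bot$ used in \cite{P18}, and it also allows premises to be repeated or left out.

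\section{A possibility result by a single valuation}

\begin{theorem}[Porello]\label{th:main}
For every agenda and every profile $\J$ of an odd number of individuals, $M(\J)'$ is complete, and it is consistent in $\XILLs$. In particular, it is consistent in $\aXILLs$.
\end{theorem}

\begin{proof}
The sets $N_\theta$ and $N_{\bar\theta}$ partition $N$. As $n$ is odd, one of them is a majority, and this gives completeness.

For consistency, define which formulas are \emph{true} by recursion on their length. Let $\sn\sn\phi$ be true iff $\phi$ is, and use the following table in all other cases.

\begin{center}
\begin{tabular}{l|l|l}
$\chi$ & $\chi$ is true & $\sn\chi$ is true\\
\hline
$p$, $\bel_C\phi$, $\ob_C\phi$, $\per_C\phi$ & always & always\\
$\biat_C\phi$ & iff $\phi$ is & always\\
$\phi\with\psi$ & iff $\phi$ and $\psi$ are & iff $\sn\phi$ or $\sn\psi$ is\\
$\phi\oplus\psi$ & iff $\phi$ or $\psi$ is & iff $\sn\phi$ and $\sn\psi$ are\\
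$\phi\otimes\psi$ & iff $\phi$ and $\psi$ are & iff $\sn\phi$ and $\sn\psi$ are\\
$\phi\lto\psi$ & iff $\phi$ is not or $\psi$ is & iff $\phi$ and $\sn\psi$ are\\
$\one$, $\top$ & always & never\\
$\bot$ & never & always
\end{tabular}
\end{center}

Every axiom is true. By the middle column, 1--15 are classical tautologies. Axioms 16--28 restate the clauses for $\sn$. In E1--E3, antecedent and consequent have the same truth value. Each remaining modal axiom either is true by the first row or has a consequent that is.

Every rule preserves truth. This is clear for \emph{modus ponens} and the $\with$-rule. The conclusion of (re) for $\biat$ has the same value as its first premise, and the conclusions of the other modal rules are always true. Hence all consequences of true formulas are true.

By the first four rows and the clause for $\sn\sn$, the property ``$\phi$ and $\sn\phi$ are both true'' holds for atoms and is preserved by $\sn,\with,\oplus$ and the modalities. So every member of $M(\J)'$ is true. Since $\bot$ is not true, it is not a consequence of $M(\J)'$.
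\end{proof}

The valuation does not depend on the profile, and it shows that the whole translated agenda is consistent.\footnote{The translation in \cite{P18} has no clause for constants, so issues do not contain them. Admitting $\top$ and $\bot$ in issues would change only the last step of the proof. Extend $J_i$ to a maximal $\XCL$-consistent set $w$. Induction on $\theta$, using E1 in the case of $\biat$, shows that $(\theta^C)'$ is true if $\theta^i\in w$ and that $\sn(\theta^C)'$ is true otherwise. So every issue with at least one supporter has a true translation.} Its use of the fact that $\phi,\sn\phi$ need not yield $\bot$ is essential: the statement for $\XILLs$ becomes false if we add the axiom $\phi\lto(\sn\phi\lto\bot)$. Indeed, we would have $p\vdash\sn p\lto\bot$. From the instance $\bot\lto(q\lto\bot)$ of axiom 2, axioms 4 and 5 would then give $p,q\vdash\sn p\lto\bot$. Symmetrically, $p,q\vdash\sn q\lto\bot$. The $\with$-rule and axioms 15 and 23 would yield $p,q,\sn(p\with q)\vdash\bot$, which is the doctrinal paradox again.

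\section{A possibility result for negation}

We now show that the majority rule also keeps the group from deriving both an additive formula and its negation. In particular, no accepted formula entails the negation of another. Without \emph{modus ponens} very little can be derived, so we work in a larger system than $\aXILLs$.

\begin{definition}
The system $\aXILLs^+$ is obtained from $\XILLs$ by omitting axioms 18, E3, B3, and O3, and by restricting the schematic letters to additive formulas in axioms 1, 2, 19, 20, in the modal axioms, and in the modal rules.
\end{definition}

\noindent
Thus $\aXILLs^+$ contains $\aXILLs$, unrestricted \emph{modus ponens}, and the propositional axioms for $\otimes$ and $\lto$.

\begin{theorem}\label{th:neg}
For every agenda and every profile $\J$ of an odd number of individuals, the consequences of $M(\J)'$ in $\aXILLs^+$ include neither $\bot$ nor any pair $\alpha,\sn\alpha$ with $\alpha$ additive.
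\end{theorem}

\begin{proof}
Fix an individual $i$. For additive $\alpha$, let $\alpha^i$ be $\alpha$ with its connectives read classically and all its labels changed to $i$. Given a maximal $\XCL$-consistent set $w$, put $v(\alpha)=1$ if $\alpha^i\in w$, and $v(\alpha)=-1$ otherwise. Give the value $0$ to $\one$ and to any modality applied to a non-additive formula. Extend $v$ to all formulas by
\begin{gather*}
v(\phi\with\psi)=\min(v(\phi),v(\psi)),\qquad v(\phi\oplus\psi)=\max(v(\phi),v(\psi)),\\
v(\sn\phi)=-v(\phi),\qquad v(\phi\otimes\psi)=v(\phi)+v(\psi),\qquad v(\phi\lto\psi)=v(\psi)-v(\phi).
\end{gather*}
The first three equations already hold for additive formulas, since $w$ is maximal consistent. We check by induction on derivations, for all $w$ at once, that
\begin{equation}\label{eq:sound}
\Gamma\vdash\phi\quad\text{implies}\quad\sum_{\gamma\in\Gamma}v(\gamma)\le v(\phi).
\end{equation}
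The case $\phi\vdash\phi$ is trivial. For \emph{modus ponens}, add the two inequalities; for the $\with$-rule, take the minimum. Axioms 10, 11, 13, and 14 have nonnegative values, and the other unrestricted axioms have value $0$. The restricted axioms, and the premises and conclusions of the modal rules, have the form $\alpha$ or $\alpha\lto\beta$ with $\alpha,\beta$ additive. Such a formula has a nonnegative value for every $w$ iff $\alpha^i$, respectively $\alpha^i\to\beta^i$, is a theorem of $\XCL$. As these axioms and rules hold in $\XCL$, (\ref{eq:sound}) follows.

Now extend each $J_i$ to a maximal consistent set, let $v_i$ be the resulting valuation, and define the \emph{margin} $m=\sum_i v_i$. A member $(\theta^C)'$ of $M(\J)'$ has margin $2|N_\theta|-n>0$. Summing (\ref{eq:sound}) over $i$, we see that every consequence of $M(\J)'$ has a nonnegative margin. But $m(\bot)=-n$. Moreover, for additive $\alpha$ the number $m(\alpha)=-m(\sn\alpha)$ is odd, so one of $\alpha,\sn\alpha$ has a negative margin.
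\end{proof}

In the doctrinal paradox, $p$ and $q$ have margin $1$, and their consequence $p\otimes q$ has margin $2$. The formulas $p\with q$ and $r$ have margin $-1$, so neither is a consequence in $\aXILLs^+$. In general, the proof shows that an issue rejected by the majority cannot be derived in this system, however often the accepted formulas are used.

The same count applies if inconsistency is expressed by a multiplicative falsum, which corresponds to the empty succedent used in \cite{P17}. Add to $\aXILLs^+$ the axioms $\sn\phi\equiv(\phi\lto\sn\one)$, so that $\phi,\sn\phi\vdash\sn\one$ for every $\phi$. They have value $0$, so (\ref{eq:sound}) still holds. Since $m(\sn\one)=0$ and accepted formulas have positive margins, no nonempty multiset of accepted formulas derives $\sn\one$.

\section{Conclusion}

The consistency of majoritarian attitudes in Porello's logics can be understood in two ways, and each has an elementary proof. The underivability of $\bot$ comes from strong negation: one valuation establishes it for the full logics and their fusion. The absence of contradictory additive consequences comes from the majority rule and from the way linear inference counts its premises. We have proved this second property for $\aXILLs^+$ and do not claim it for all of $\XILLs$. Extending the count to the full logics would require a treatment of the unrestricted constants and of modalities applied to multiplicative formulas.

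\end{document}
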